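# An Order Barrier for Subsampling in Nonlinear Ensemble Kalman Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble Kalman inversion (EKI) with subsampling uses one batch of the data at a time. It has been proposed for fitting guide wire models to distance-transformed images. We determine how accurate the continuous-time, Tikhonov-regularised method can be after $K$ data switches. We assume smooth batch potentials with a strongly convex average, forward maps with bounded first and second derivatives, and an ensemble that affinely spans the parameter space.

For forward maps of Hölder class $C^{2,\gamma-1}$, $1<\gamma\le2$, the optimal worst-case error has order $K^{-\gamma}$. The rate then saturates: on a real-analytic problem with two parameters, every choice of batches, holding times and stopping time leaves an error of order at least $K^{-2}$. For long time horizons and $N$ batches, the sharp dimension-independent rate is $(\sqrt N/K)^\gamma$. Randomised mirrored sweeps attain it asymptotically, whereas Markov switching cannot beat $K^{-1/2}$ in the worst case with any learning rate. For inflation parameter $1/2$ and a locally initialised ensemble, the $K^{-2}$ barrier also occurs for the distance transform of a straight wire split into two strips.

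## 1 Introduction

Robotic navigation of a guide wire needs a mechanical model whose parameters are fitted to images. Hanu, Hesser, Kanschat, Moviglia, Schillings and Stallkamp [1] perform this fit with EKI. They cut the distance transform of a high-resolution image into horizontal strips and show the ensemble one strip at a time. A Markov process selects the strip, and their convergence theory lets its switching rate tend to infinity.

Each switch loads new data and interrupts the ODE solver. In the experiment of [1], the growth of the switching rate is stopped early because of the solver's minimal step size, and the run uses about 1600 switches. This leads to the question studied here. Given $K$ switches, how close can the ensemble come to the minimiser if the batches, their holding times and the stopping time may all be chosen freely?

For linear problems there need not be any limit. With a suitable inflation parameter, one pass through the data gives any prescribed accuracy (Remark 3.3). We show that nonlinear problems impose a limit for every inflation parameter, and we find its exact order.

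### 1.1 Literature overview

EKI was formulated in [2], its continuous-time limit was studied in [3], and Tikhonov regularisation was added in [4]. Weissmann [5] proved convergence for nonlinear forward maps and strongly convex potentials with full data, together with two-sided bounds on the ensemble collapse. Building on Latz's stochastic gradient process [6], Hanu, Latz and Schillings [7] analysed subsampled EKI for linear problems. The nonlinear extension [1, Theorem 4.5] asserts convergence without a rate, and its proof neglects one term by taking the ensemble large. We know of no earlier determination of the optimal accuracy for a given number of switches.

Subsampling in continuous time is an operator splitting with positive steps. Symmetric compositions have order two [8], and general splitting schemes of higher order need negative steps [9, 10]. That classical barrier concerns the consistency of a fixed scheme with the full flow. It does not decide our question, since a schedule may be tailored to the problem and only has to end near the minimiser.

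Following each pass by its reversal was proposed for stochastic gradient descent by Rajput, Lee and Papailiopoulos [11]. Shaw and Whalley [12] connected this ordering to splitting and obtained a second-order bias for momentum methods. Our upper bound uses their ordering in logarithmic time. Lower bounds over all permutations are proved in [11, 13], but they concern discrete gradient steps of constant size, with each batch used once per epoch. Here the batch flows are exact, the holding times are unrestricted, and the preconditioner depends on the whole history.

Two ideas behind our lower bound have precedents. A non-quadratic potential can convert fluctuations into bias, as in the lower bound for random reshuffling in [14]. Drifts of fixed sign are also a known obstruction to controllability [15].

### 1.2 Contributions and outline

We consider the continuous-time method of [1] with an affinely spanning ensemble. Our main contributions are the following.

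- **A lower bound for all schedules.** For each $\gamma\in(1,2]$ and each inflation parameter, we construct a $C^{2,\gamma-1}$ problem satisfying [1, Assumption 4.1] on which the error is at least of order $K^{-\gamma}$. For $\gamma=2$ it is real-analytic (Theorem 4.1).
- **A matching upper bound.** Under the convexity and smoothness conditions of Assumption 2.1, mirrored sweeps attain $K^{-\gamma}$ from every spanning ensemble (Theorem 4.4). For long horizons, the two bounds also match in their dimension-independent dependence on the number of batches.
- **A comparison with Markov switching.** On a linear example, every learning rate gives a root mean square error of order at least $(\mathbb EK)^{-1/2}$ (Proposition 4.6).
- **An example with image data.** For inflation parameter $1/2$ and a local initialisation, the optimal rate for a straight wire observed through its distance transform is $K^{-2}$ (Theorem 5.1).

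Section 2 describes the problem class and the hard examples. Section 3 derives estimates for EKI that are uniform over schedules. Section 4 contains the main results, Section 5 treats the wire, and Section 6 concludes. The proofs do not rely on the cited results.

### 1.3 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x\otimes y=xy^\top$. There are $d$ parameters, $J>d$ particles and $N\ge2$ batches, indexed by $I=\{1,\dots,N\}$.

In Sections 2–4, the constants $c,C>0$ depend only on the parameters $\gamma,L,\rho$ introduced below. The symbols $\lesssim$, $O$, $o$ and the phrase "large enough" may depend on the whole problem and on the initial ensemble. **They are always uniform over schedules.**

## 2 Parameter estimation problem

Batch $i\in I$ consists of a forward map $G_i:\mathbb R^d\to\mathbb R^{k_i}$ and data $y_i$. As in [1], the noise is whitened and each batch carries the same Tikhonov term, with a positive definite matrix $C_0$. Put

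$$
R_i(u)=\begin{pmatrix}G_i(u)-y_i\\ C_0^{-1/2}u\end{pmatrix},\qquad
\Phi_i=\tfrac12\|R_i\|^2,\qquad H_i=DR_i^\top DR_i .
$$

Let $\Phi$ and $H$ be the averages of $\Phi_i$ and $H_i$ over $I$. We seek the minimiser $u^*$ of $\Phi$.

**Assumption 2.1.** Let $\gamma\in[1,2]$ and $L\ge1$. For all $i\in I$ and $u\in\mathbb R^d$:

1. $G_i\in C^2$, $\|DG_i(u)\|\le L$, $\|D^2G_i(u)\|\le L$, and $L^{-1}\mathrm{Id}\preceq C_0\preceq L\,\mathrm{Id}$.
2. $\nabla\Phi_i$ is $L$-Lipschitz, $\Phi$ is $L^{-1}$-strongly convex, and $\|R_i(u^*)\|\le L$.
3. If $\gamma>1$, then $\|D^2G_i(u)-D^2G_i(u^*)\|\le L\|u-u^*\|^{\gamma-1}$.

Assumption 4.1 of [1], with its Lipschitz constant understood to be uniform, implies the case $\gamma=1$ for some $L$.

### 2.1 A family of hard problems

Fix $\gamma\in(1,2]$, $d\ge2$ and an inflation parameter $\rho\in[0,1)$. Throughout the paper,

$$\beta=2(1-\rho)\in(0,2].$$

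Let $n=\min\{N,d\}$ and let $v\in\mathbb R^d$ be a unit vector. In the hyperplane orthogonal to $v$, choose the vertices $\sigma_1,\dots,\sigma_n$ of a centred regular simplex with

$$\langle\sigma_a,\sigma_b\rangle=\mathbf 1[a=b]-1/n. \tag{2.1}$$

Divide $I$ into $n$ groups whose sizes $N_1,\dots,N_n$ differ by at most one. For $i$ in group $a$, put $z_i=\omega_i\sigma_a$, where $\omega_i=\lfloor N/n\rfloor/N_a\in[\frac12,1]$. Then $\sum_iz_i=0$.

**Example 2.2.** For $\varepsilon,\delta\in(0,1]$, let $g(u)=\varepsilon\langle v,u\rangle\|u\|^\gamma e^{-\|u\|^2}$ and

$$
G_i(u)=\begin{pmatrix}\sqrt{1-\beta/4}\;u\\ \sqrt{1+\|u\|^2}\\ g(u)\end{pmatrix},\qquad
y_i=\begin{pmatrix}\delta z_i/\sqrt{1-\beta/4}\\ 2\rho\\ 1\end{pmatrix},\qquad
C_0=\frac4\beta\,\mathrm{Id}.
$$

The function $g$ is $C^2$. The quantities $|g|$, $\|Dg\|$, $\|D^2g\|$ and the $(\gamma-1)$-Hölder seminorm of $D^2g$ are bounded by $\varepsilon$ times a constant depending only on $\gamma$. Up to an additive constant,

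$$\Phi_i(u)=\|u\|^2-2\rho\sqrt{1+\|u\|^2}+\tfrac12(g(u)-1)^2-\delta\langle z_i,u\rangle. \tag{2.2}$$

The Hessian of the first two terms has spectrum in $[\beta,2]$. We fix $\varepsilon=\varepsilon(\gamma,\rho)$ so small that the Hessian of the third has norm at most $\beta/4$. Then each $\Phi_i$ has a bounded Hessian and is strongly convex, even after removal of the Tikhonov term.

Thus [1, Assumption 4.1] holds, and Assumption 2.1 holds with $L=L(\gamma,\rho)$ independent of $N$, $d$ and $\delta$. The minimiser is $u^*=0$. For $\gamma=2$ the forward maps are real-analytic.

## 3 Ensemble Kalman inversion (EKI)

A *schedule* is a piecewise constant map $\boldsymbol i:[0,\infty)\to I$ with finitely many jumps on bounded intervals. Let $K(T)$ be its number of jumps in $(0,T)$. Writing $i=\boldsymbol i(t)$, the subsampled flow [1, (4.2)] is

$$\dot u^{(j)}=-\widehat C^{uR_i}\big[(1-\rho)R_i(u^{(j)})+\rho\bar R_i\big],\qquad j=1,\dots,J. \tag{3.1}$$

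Here $\bar R_i$ is the ensemble average of $R_i(u^{(j)})$. With the ensemble mean $m$ and the deviations $e^{(j)}=u^{(j)}-m$, the covariances are

$$
\widehat C^{uR_i}=\frac1{J-1}\sum_je^{(j)}\otimes\big(R_i(u^{(j)})-\bar R_i\big),\qquad
\widehat C^u=\frac1{J-1}\sum_je^{(j)}\otimes e^{(j)}.
$$

We call the initial ensemble *spanning* if $\widehat C^u(0)$ is invertible, and we always assume this. We measure the error by

$$\mathcal E(T)^2=\frac1J\sum_j\|u^{(j)}(T)-u^*\|^2=\|m(T)-u^*\|^2+\frac{J-1}{J}\operatorname{tr}\widehat C^u(T). \tag{3.2}$$

Under Assumption 2.1, $\mathcal E^2$ is comparable to the excess potential $J^{-1}\sum_j\Phi(u^{(j)})-\Phi(u^*)$.

### 3.1 Dynamics of the mean and the precision

Let $P=(\widehat C^u)^{-1}$. For full data, collapse bounds of the type in (a) below are due to [4, 5]. We need them uniformly over schedules.

**Lemma 3.1.** *Under Assumption 2.1(1), the flow (3.1) has a unique global solution for every schedule, and the following hold.*

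*(a) The eigenvalues of $P(t)$ are bounded above and below by positive multiples of $1+t$. In particular, $\|e^{(j)}(t)\|\lesssim(1+t)^{-1/2}\lesssim\mathcal E(t)$.*

*(b) Between switches,*

$$\dot P=\beta H_i(m)+O\big((1+t)^{-1/2}\big),\qquad P\dot m=-\nabla\Phi_i(m)+O\big((1+t)^{-1/2}(1+\|m\|)\big).$$

*(c) The mean is bounded on bounded time intervals, uniformly over schedules. For $t$ large enough, $Q=P/(1+t)$ has spectrum in $[\kappa^{-1},\kappa]$, where $\kappa=\max\{2L/\beta,\,4\beta L^2\}$.*

**Proof.** The vector fields are locally Lipschitz. We work on the maximal interval on which the solution exists and $\widehat C^u$ is invertible. Equation (3.1) gives $\frac{d}{dt}\widehat C^u=-\beta\widehat C^{uR_i}(\widehat C^{uR_i})^\top$. With $A=(\widehat C^{uR_i})^\top P$, we therefore have

$$\dot P=\beta A^\top A,\qquad P\dot m=-A^\top\bar R_i. \tag{3.3}$$

The lower block of $A$ is $C_0^{-1/2}$. Hence $P(t)\succeq P(0)+(\beta t/L)\mathrm{Id}$, and $\|e^{(j)}\|\lesssim(1+t)^{-1/2}$.

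The Taylor remainders $r^{(j)}=R_i(u^{(j)})-R_i(m)-DR_i(m)e^{(j)}$ are thus $O((1+t)^{-1})$. Moreover,

$$A-DR_i(m)=\frac1{J-1}\sum_jr^{(j)}\otimes Pe^{(j)},\qquad \frac1{J-1}\sum_j\|Pe^{(j)}\|^2=\operatorname{tr}P.$$

By Cauchy–Schwarz, $\|A-DR_i(m)\|_F\lesssim(1+t)^{-1}(\operatorname{tr}P)^{1/2}$. Inserting this in (3.3) gives

$$\frac d{dt}\operatorname{tr}P\lesssim1+(1+t)^{-2}\operatorname{tr}P .$$

Gronwall's inequality yields $\operatorname{tr}P\lesssim1+t$. This proves (a) and shows that $A=DR_i(m)+O((1+t)^{-1/2})$.

Since $\bar R_i=R_i(m)+O((1+t)^{-1})$ and $\|R_i(m)\|\lesssim1+\|m\|$, part (b) follows from (3.3). Now $\|\dot m\|\lesssim(1+\|m\|)/(1+t)$, so $m$ is bounded on bounded intervals and the maximal interval is $[0,\infty)$. Finally, $H_i$ has spectrum in $[L^{-1},2L^2]$, so integrating the equation for $P$ completes (c). $\square$

We will use the following consequence of (b):

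$$\frac d{dt}(Pm)=\beta H_i(m)m-\nabla\Phi_i(m)+O\big((1+t)^{-1/2}(1+\|m\|)\big). \tag{3.4}$$

**Remark 3.2.** Suppose the initial ensemble is multiplied by $\vartheta^{-1/2}$, $\vartheta\ge1$, so that $P(0)$ is multiplied by $\vartheta$. The same proof gives (a), (b) and (3.4) with $\vartheta+t$ in place of $1+t$. The constants depend only on $L$, $\rho$, the unscaled ensemble and a bound for $\|R_i(0)\|$.

**Remark 3.3.** Let all $G_i$ be affine and let $\rho=1/2$. The error terms in (b) vanish, and

$$\frac d{dt}\big[P(m-u^*)\big]=-\nabla\Phi_i(u^*).$$

If each batch is used once, for time $T/N$, the right-hand side integrates to zero. Hence $\mathcal E(T)\lesssim T^{-1/2}$ with only $N-1$ switches. This is the familiar one-pass exactness of the Kalman filter; see [16].

## 4 Subsampling in EKI

### 4.1 A lower bound for all schedules

The next theorem holds for each individual schedule. It therefore covers random rules, feedback rules, and rules that know the problem and its solution in advance.

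**Theorem 4.1.** *Let $\gamma\in(1,2]$ and $\rho\in[0,1)$. There are $\delta,c>0$, depending only on $\gamma$ and $\rho$, for which Example 2.2 has the following property. For all $N,d\ge2$ and every spanning initial ensemble, there is $C_1<\infty$ such that, for every schedule and every $T\ge0$,*

$$\langle v,m(T)-u^*\rangle\ \ge\ c\Big(\frac{\sqrt n}{K(T)+n}\Big)^{\gamma}-\frac{C_1}{\sqrt{1+T}},\qquad n=\min\{N,d\}. \tag{4.1}$$

*In particular, uniformly over schedules and stopping times,*

$$\mathcal E(T)\gtrsim(K(T)+1)^{-\gamma}. \tag{4.2}$$

The theorem includes the configuration $d=2$, $J=3$, $N=5$, $\rho=0$ used in [1].

With few switches the mean has to oscillate, and the example converts every oscillation into a drift along $v$. No batch can reverse this drift, because all $z_i$ are orthogonal to $v$. The following lemma quantifies the oscillation.

**Lemma 4.2.** *Let $n\ge2$, let $\sigma_1,\dots,\sigma_n$ satisfy (2.1), and let $T,\delta,B>0$. Suppose $a:[T/2,T]\to\{1,\dots,n\}$ is piecewise constant with at most $K$ jumps, and $w$ is absolutely continuous with*

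$$\dot w=\delta\,\omega(t)\,\sigma_{a(t)}+q(t),\qquad \omega\ge\tfrac12,\qquad \|q\|\le\frac BT\|w\|+\frac{\delta}{16\sqrt n}.$$

*Then*

$$\frac1{T^2}\int_{T/2}^T\|w\|\,dt\ \ge\ \frac{\delta}{32(32+B)}\cdot\frac{\sqrt n}{K+n}.$$

**Proof.** All integrals are over $[T/2,T]$. Let $E_b$ consist of the two endpoints and the times at which $a(t)=b$. Define

$$h=\frac{nT}{32(K+n)},\qquad \phi_b(t)=\min\Big\{1,\frac{\operatorname{dist}(t,E_b)}h\Big\},\qquad \chi=-\sum_b\phi_b\,\sigma_b .$$

The Gram matrix (2.1) is an orthogonal projection. Hence $\|\chi\|\le\sqrt n$ and $\|\dot\chi\|\le\sqrt n/h$ almost everywhere. Also, $\chi$ vanishes at both endpoints.

There are at most $K+1$ intervals of constancy, of total length $T/2$. The measures of the sets $\{\phi_b<1\}$ therefore sum to at most

$$\frac T2+2h(K+1+n)\le\frac T2+\frac{nT}8 .$$

Since $n\ge2$, it follows that $\sum_b\int\phi_b\ge nT/8$.

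Because $\phi_{a(t)}(t)=0$, we have $\langle\chi,\sigma_{a(t)}\rangle=n^{-1}\sum_b\phi_b\ge0$. Testing the equation with $\chi$ and integrating by parts gives

$$\frac{\delta T}{16}\le-\int\langle\dot\chi,w\rangle-\int\langle\chi,q\rangle\le\sqrt n\Big(\frac1h+\frac BT\Big)\int\|w\|+\frac{\delta T}{32}.$$

The claim follows from $1/h+B/T\le(32+B)(K+n)/(nT)$. $\square$

**Proof of Theorem 4.1.** In Example 2.2,

$$H_i(u)=\mathrm{Id}+\frac{u\otimes u}{1+\|u\|^2}+\nabla g(u)\otimes\nabla g(u).$$

Using (2.2) and $\beta=2-2\rho$, we find $\beta H_i(u)u-\nabla\Phi_i(u)=\delta z_i+\psi(u)$, where

$$\psi(u)=\Big[\frac{\beta\|u\|^2}{1+\|u\|^2}-2\rho\Big(1-\frac1{\sqrt{1+\|u\|^2}}\Big)\Big]u+\big(1-g+\beta\langle\nabla g,u\rangle\big)\nabla g .$$

The datum $2\rho$ was chosen to cancel the linear part of $\psi$. The first summand has norm at most $2\|u\|^3$. For the second, if $u\ne0$,

$$\langle v,\nabla g(u)\rangle=\varepsilon\|u\|^\gamma e^{-\|u\|^2}\Big(1+\gamma\frac{\langle v,u\rangle^2}{\|u\|^2}-2\langle v,u\rangle^2\Big).$$

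Thus there is $r=r(\gamma,\rho)\in(0,1]$ such that, for $\|u\|\le r$,

$$\langle v,\psi(u)\rangle\ge\frac\varepsilon2\|u\|^\gamma,\qquad \|\psi(u)\|\le C\|u\|,\qquad \|H_i(u)-\mathrm{Id}\|\le C\|u\|^2. \tag{4.3}$$

Until $\delta$ is fixed in Step 3, the constants $c,C$ do not depend on it.

*Step 1: the mean enters a small ball.* Let $V=\Phi(m)-\Phi(0)$. We have $\nabla\Phi_i=\nabla\Phi-\delta z_i$ and $\|m\|\le L\|\nabla\Phi(m)\|$. By Lemma 3.1, for $t$ large enough,

$$(1+t)\dot m=-Q^{-1}\big(\nabla\Phi(m)+\zeta\big),\qquad \|\zeta\|\le2\delta+\frac{\|\nabla\Phi(m)\|}{4\kappa^2}.$$

Young's inequality and strong convexity give

$$(1+t)\dot V\le-\frac1{2\kappa}\|\nabla\Phi(m)\|^2+4\kappa^3\delta^2\le-\frac V{\kappa L}+4\kappa^3\delta^2 .$$

By Lemma 3.1(c), there is consequently a time $T_0$, independent of the schedule, such that $\|m(t)\|\le C\delta$ for $t\ge T_0$. We require $C\delta\le r$.

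*Step 2: the mean oscillates.* Put $w=Pm$. For $t\ge T_0$, equation (3.4) reads

$$\dot w=\delta z_{\boldsymbol i(t)}+\psi(m)+O\big((1+t)^{-1/2}\big). \tag{4.4}$$

Let $T\ge2T_0$ be large enough. On $[T/2,T]$ we then have $cT\|m\|\le\|w\|\le CT\|m\|$, and the last term of (4.4) has norm at most $\delta/(16\sqrt n)$. By (4.3), Lemma 4.2 applies with $B=C$ and gives

$$\frac1T\int_{T/2}^T\|m\|\,dt\ge c\,\delta\,\frac{\sqrt n}{K(T)+n}. \tag{4.5}$$

*Step 3: oscillation creates bias.* Take the inner product of (4.4) with $v$ and integrate. Integrate the equation for $P$ as well. By (4.3),

$$\langle v,w(T)\rangle\ge\frac\varepsilon2\int_{T_0}^T\|m\|^\gamma dt-O(\sqrt T),$$

$$\|P(T)-\beta T\,\mathrm{Id}\|\le C\int_{T_0}^T\|m\|^2dt+O(\sqrt T).$$

On $[T_0,T]$ we have $\|m\|\le C\delta$ and $\|m\|^2\le\|m\|^\gamma$. Therefore

$$\beta T\langle v,m(T)\rangle\ge\Big(\frac\varepsilon2-C\delta\Big)\int_{T_0}^T\|m\|^\gamma dt-O(\sqrt T).$$

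Fix $\delta=\delta(\gamma,\rho)$ so that the requirement of Step 1 holds and the bracket is at least $\varepsilon/4$. Jensen's inequality and (4.5) now give (4.1) for large $T$. Bounded $T$ is covered by Lemma 3.1(c) after enlarging $C_1$.

Finally, (4.1), (3.2) and Lemma 3.1(a) give

$$(K(T)+1)^{-\gamma}\lesssim\|m(T)-u^*\|+(1+T)^{-1/2}\lesssim\mathcal E(T).\qquad\square$$

**Remark 4.3.** The bias in (4.1) has a fixed sign, so averaging does not remove it. Take any number of runs from the given ensemble, each with at most $K$ switches. For $T_1$ large enough, every convex combination of particles taken at times $t\ge T_1(K+1)^{2\gamma}$ has distance at least $\frac c2(\sqrt n/(K+n))^\gamma$ from $u^*$.

### 4.2 Convergence analysis of EKI with mirrored sweeps

Since the covariance decays like $1/t$, the natural clock for EKI is $s=\log(1+t)$. We use the mirrored ordering of [8, 11, 12] on this clock.

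**Algorithm 1** (mirrored sweeps with exponent $p$). For $k=1,2,\dots$:

1. Choose a permutation $\pi_k$ of $I$.
2. Divide the $s$-interval $[p\log k,\,p\log(k+1))$ into $2N$ equal parts.
3. On these parts use the batches $\pi_k(1),\dots,\pi_k(N),\pi_k(N),\dots,\pi_k(1)$.

Sweep $k$ starts at time $t_k=k^p-1$, and $K(t_k)\le K_k:=2Nk$.

**Theorem 4.4.** *Let Assumption 2.1 hold with $\gamma\in[1,2]$, let $\rho\in[0,1)$, and take $p=12\kappa L$. For every spanning initial ensemble and every choice of permutations,*

$$\mathcal E(t_k)\lesssim K_k^{-\gamma}. \tag{4.6}$$

*If the permutations are independent and uniformly distributed, then*

$$\big(\mathbb E\,\mathcal E(t_k)^2\big)^{1/2}\le\big(C+o(1)\big)\Big(\frac{\sqrt N}{K_k}\Big)^\gamma\qquad(k\to\infty), \tag{4.7}$$

*where $C$ depends only on $\gamma$, $L$ and $\rho$.*

**Proof.** Let $X=(m,Q)$, and let primes denote derivatives in $s$. By Lemma 3.1,

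$$X'=F_i(X)+O\big(e^{-s/2}(1+\|m\|)\big),\qquad F_i(m,Q)=\big(-Q^{-1}\nabla\Phi_i(m),\ \beta H_i(m)-Q\big). \tag{4.8}$$

The average of the $F_i$ vanishes at $X^*=(u^*,Q_*)$, where $Q_*=\beta H(u^*)$. Sweep $k$ has length $\ell_k=p\log(1+1/k)\sim p/k$. During it $e^{-s/2}\le k^{-6}$, because $p\ge12$. Write $X_k=(m_k,Q_k)$ for the state at its start, and $Z_k=X_k-X^*$.

*Step 1: global convergence.* The matrices $Q$, $Q^{-1}$ and $H_i$ are bounded, and $\nabla\Phi_i$ is Lipschitz. During sweep $k$, the mean therefore changes by $O(\ell_k(1+\|m_k\|))$ and $Q$ changes by $O(\ell_k)$. All batches receive equal time, so

$$m_{k+1}=m_k-\ell_kQ_k^{-1}\nabla\Phi(m_k)+O\big(\ell_k^2(1+\|m_k\|)\big).$$

For $V_k=\Phi(m_k)-\Phi(u^*)$ and large $k$, smoothness and strong convexity give

$$V_{k+1}\le V_k-\frac{\ell_k}\kappa\|\nabla\Phi(m_k)\|^2+O\big(\ell_k^2(1+V_k)\big)\le\Big(1-\frac{\ell_k}{\kappa L}\Big)V_k+O(\ell_k^2).$$

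Since $\ell_k\to0$ and $\sum\ell_k=\infty$, we obtain $m_k\to u^*$. Then (4.8) gives $Q_{k+1}-Q_*=(1-\ell_k)(Q_k-Q_*)+o(\ell_k)$. Hence $Z_k\to0$, uniformly over the permutations.

*Step 2: linearisation.* Put $f_i=F_i(X^*)$ and $M_i=DF_i(X^*)$, so that $\sum_if_i=0$. The average $\bar M$ of the $M_i$ acts on $Y=(Y^m,Y^Q)$ by

$$\bar MY=\big(-Q_*^{-1}\nabla^2\Phi(u^*)Y^m,\ \beta DH(u^*)[Y^m]-Y^Q\big).$$

Let $\lambda=1/(2\kappa L)$. Choose $\theta=\theta(L,\rho)>0$ such that $\theta\beta\|DH(u^*)[a]\|\le\lambda\|Q_*^{1/2}a\|$ for all $a$. On the state space we use the norm

$$|Y|=\|Q_*^{1/2}Y^m\|+\theta\|Y^Q\|.$$

The symmetric matrix $Q_*^{-1/2}\nabla^2\Phi(u^*)Q_*^{-1/2}$ has spectrum in $[2\lambda,\kappa L]$. Therefore

$$|(\mathrm{Id}+\ell\bar M)Y|\le(1-\lambda\ell)|Y|\qquad\text{for }0\le\ell\le(\kappa L)^{-1}. \tag{4.9}$$

Fix a large $k$ and write $\ell=\ell_k$. Let $i(\tau)$, $0\le\tau\le\ell$, be the active batch during the sweep. Define

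$$Y'=F_{i(\tau)}(X^*+Y),\qquad Y(0)=0,\qquad \xi_k=Y(\ell).$$

Thus $\xi_k$ is the displacement caused by one unperturbed sweep started at $X^*$. It depends on the permutations only through $\pi_k$.

The maps $F_i$ are $C^1$ near $X^*$. By Step 1, the difference $\Delta=X-X^*-Y$ satisfies

$$\Delta'=(M_{i(\tau)}+o(1))\Delta+O(k^{-6}),\qquad \Delta(0)=Z_k.$$

Integration gives

$$Z_{k+1}=(\mathrm{Id}+\ell_k\bar M)Z_k+\xi_k+o(\ell_k|Z_k|)+O(k^{-7}). \tag{4.10}$$

*Step 3: the displacement in one sweep.* We claim that

$$|\xi_k|=O(\ell^{1+\gamma}),\qquad |\mathbb E\xi_k|\le C\ell^{1+\gamma}N^{-\gamma/2}+O(\ell^{2+\gamma}), \tag{4.11}$$

where the second bound is for a uniform permutation.

We have

$$\nabla^2\Phi_i=H_i+\langle R_i,D^2R_i\rangle,\qquad DH_i[a]=(D^2R_i[a])^\top DR_i+DR_i^\top D^2R_i[a].$$

By Assumption 2.1, on the unit ball about $u^*$ these derivatives differ from their values at $u^*$ by at most $C\|u-u^*\|^{\gamma-1}$. Expand $\nabla\Phi_i$ and $H_i$ to first order, and $(Q_*+Y^Q)^{-1}$ to second order. For $|Y|\le c$ this gives

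$$F_i(X^*+Y)=f_i+M_iY+B_i(Y,Y)+\mathrm{Res}_i(Y),$$

$$|\mathrm{Res}_i(Y)|\le C\big(\|Y^m\|^\gamma+|Y|^3\big).$$

Here $B_i$ is bilinear, and $f_i$, $M_i$, $B_i$ have norms at most $C$.

Write $f(\tau)$, $M(\tau)$, $B(\tau)$ for the values at $i(\tau)$, and put $S(\tau)=\int_0^\tau f$. Successive substitution in the integral equation for $Y$ gives

$$Y=O(\ell),\qquad Y=S+O(\ell^2),\qquad Y(\tau)=S(\tau)+\int_0^\tau MS+O(\ell^{1+\gamma}).$$

One more substitution yields

$$\xi_k=S(\ell)+\int_0^\ell MS+\int_0^\ell M(\tau)\Big(\int_0^\tau MS\Big)d\tau+\int_0^\ell B(S,S)+\mathcal R, \tag{4.12}$$

where $|\mathcal R|\le C\int_0^\ell\|S^m\|^\gamma+O(\ell^{2+\gamma})$.

We have $S(\ell)=0$. The mirror symmetry gives $S(\ell-\tau)=-S(\tau)$ and $M(\ell-\tau)=M(\tau)$ almost everywhere, so the second term of (4.12) also vanishes. The next two terms are $O(\ell^3)$, and $\mathcal R=O(\ell^{1+\gamma})$. This proves the first bound in (4.11).

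Now let $\pi_k$ be uniform. The third and fourth terms of (4.12) are integrals of $\Lambda(\tau_1,\tau_2)f(\tau_3)$ over deterministic subsets of $[0,\ell]^3$. In each case $\Lambda$ is a linear map of norm at most $C$, determined by $i(\tau_1)$ and $i(\tau_2)$.

The times $\tau_1,\tau_2$ correspond to $\nu\in\{1,2\}$ positions in the permutation. Outside a set of $\tau_3$ of measure at most $2\ell/N$, the time $\tau_3$ corresponds to a different position. In that case $N>\nu$, and $\sum_if_i=0$ implies

$$\big|\mathbb E[f(\tau_3)\mid i(\tau_1),i(\tau_2)]\big|\le\frac{C\nu}{N-\nu}\le\frac{6C}N .$$

Both terms thus have expectation of norm at most $C\ell^3/N$. For $\ell\le1$ this is at most $C\ell^{1+\gamma}N^{-\gamma/2}$.

Finally, $S^m(\tau)=\sum_b\alpha_bf^m_{\pi_k(b)}$ with deterministic weights $\alpha_b\in[0,\ell/N]$. For $b\ne b'$,

$$\mathbb E\langle f^m_{\pi_k(b)},f^m_{\pi_k(b')}\rangle=-\frac{\sum_i\|f_i^m\|^2}{N(N-1)}\le0 .$$

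Hence $\mathbb E\|S^m(\tau)\|^2\le C\ell^2/N$. Since $\gamma\le2$, Jensen's inequality gives $\mathbb E\|S^m(\tau)\|^\gamma\le C\ell^\gamma N^{-\gamma/2}$. This completes (4.11).

*Step 4: summation.* Since $\lambda p=6$,

$$1-\tfrac12\lambda\ell_k\le e^{-\lambda\ell_k/2}=\Big(\frac k{k+1}\Big)^3 .$$

For all $k$ beyond a deterministic index $k_0$, (4.9)–(4.11) therefore give

$$(k+1)^3|Z_{k+1}|\le k^3|Z_k|+O(k^{2-\gamma}).$$

Thus $|Z_k|=O(k^{-\gamma})$. The deviations $e^{(j)}(t_k)$ are $O(k^{-6})$, so (4.6) follows.

The last two terms of (4.10) are now $o(k^{-1-\gamma})$. Iterating that equation, we obtain

$$Z_k=\sum_{l=k_0}^{k-1}\Pi_{l,k}\xi_l+o(k^{-\gamma}),\qquad \Pi_{l,k}=\prod_{q=l+1}^{k-1}(\mathrm{Id}+\ell_q\bar M).$$

The maps $\Pi_{l,k}$ are deterministic and have norm at most $((l+1)/k)^3$. By (4.11), the expectation of the sum has norm at most $Ck^{-\gamma}N^{-\gamma/2}+o(k^{-\gamma})$.

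The summands are independent, so their variances add in any Euclidean norm on the finite-dimensional state space. The centred sum therefore has second moment

$$O\Big(\sum_{l<k}(l/k)^6\,l^{-2-2\gamma}\Big)=O(k^{-1-2\gamma})=o(k^{-2\gamma}).$$

Since $k^{-\gamma}N^{-\gamma/2}=2^\gamma(\sqrt N/K_k)^\gamma$, this proves (4.7). $\square$

**Remark 4.5.** Theorems 4.1 and 4.4 give the following optimal worst-case exponents of $1/K$.

| Problem class | Optimal exponent |
|---|---|
| Assumption 4.1 of [1] | $1$ |
| Assumption 2.1 with $1<\gamma\le2$ | $\gamma$ |
| Assumption 2.1 with real-analytic $G_i$ | $2$ |

For the first row, (4.6) applies with $\gamma=1$, while the class contains Example 2.2 for every $\gamma\in(1,2]$.

The dependence on $N$ is also sharp for long horizons. If $d\ge N$, $K\ge N$ and $T/K^{2\gamma}$ is large enough, then (4.1) bounds the error after at most $K$ switches from below by $c(\sqrt N/K)^\gamma$. The constant is independent of $N$, $d$ and the ensemble. The times $t_k$ lie in this regime for large $k$.

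### 4.3 Comparison with Markov switching

The index process of [1, 6, 7] starts uniformly on $I$. At rate $1/\eta(t)$ it jumps to a uniformly chosen different index.

**Proposition 4.6.** *Let $G_i(u)=u$ and $C_0=\mathrm{Id}$, and suppose that the $y_i$ sum to zero but do not all vanish. Fix $\rho\in[0,1)$ and a spanning ensemble. Uniformly over $T\ge0$ and all continuous learning rates $\eta>0$,*

$$\mathbb E\,\mathcal E(T)^2\gtrsim\big(1+\mathbb EK(T)\big)^{-1}.$$

**Proof.** Here $u^*=0$, and (3.3) reads $P=P(0)+2\beta t\,\mathrm{Id}$ and $P\dot m=y_i-2m$. Project onto an eigenvector of $P(0)$ along which the $y_i$ do not all vanish. We may then assume $d=1$, and

$$m(T)=\Big(\frac{P(0)}{P(T)}\Big)^{1/\beta}m(0)+\int_0^T\alpha(t)\,y_{\boldsymbol i(t)}\,dt,\qquad \alpha(t)=\frac{P(t)^{1/\beta-1}}{P(T)^{1/\beta}} .$$

For $T\ge1$ we have $\int_0^T\alpha=\frac12\big(1-(P(0)/P(T))^{1/\beta}\big)\gtrsim1$.

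Put $\bar K(t)=\int_0^t\eta^{-1}=\mathbb EK(t)$. The generator acts on mean-zero vectors as multiplication by $-N/((N-1)\eta)$. Hence

$$\mathbb E\,y_{\boldsymbol i(t)}y_{\boldsymbol i(t')}=\Big(\frac1N\sum_iy_i^2\Big)\exp\Big(-\frac N{N-1}\,|\bar K(t)-\bar K(t')|\Big).$$

Divide $[0,T]$ into at most $1+\bar K(T)$ intervals $U_b$, on each of which $\bar K$ increases by at most one. All covariances are positive, so we may discard those between different intervals. By Cauchy–Schwarz,

$$\operatorname{Var}m(T)\gtrsim\sum_b\Big(\int_{U_b}\alpha\Big)^2\ge\frac{\big(\int_0^T\alpha\big)^2}{1+\bar K(T)} .$$

This proves the claim for $T\ge1$. For $T\le1$ it follows from Lemma 3.1(a). $\square$

In the worst case over the class $\gamma=2$, accuracy $\epsilon$ thus requires order at least $\epsilon^{-2}$ expected Markov switches. Mirrored sweeps need order $\epsilon^{-1/2}$, and no schedule improves on that order.

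## 5 Wire model as forward model

The barrier also occurs in an idealised version of the imaging model of [1]. The wire is straight, and we measure exact distances from the pixel centres to it, without thresholding.

Put $v=(1,0)$ and $v^\perp=(0,1)$. The unknown $u\in\mathbb R^2$ is the tip of the wire $W_u=u+[0,\infty)v$. For an integer $n_{\rm px}\ge2$, the pixel centres are

$$\mathcal P=\big(\mathbb Z+\tfrac12\big)^2\cap(-n_{\rm px},n_{\rm px})^2 .$$

The batches are the two horizontal strips $\mathcal P_\pm=\{x\in\mathcal P:\pm x_2>0\}$. The observed wire $W^\dagger=\{x:|x_2|\le\delta x_1\}$ thickens slightly away from its tip, so there is a small model error. We take

$$G_\pm(u)=\big(\operatorname{dist}(x,W_u)\big)_{x\in\mathcal P_\pm},\qquad y_\pm=\big(\operatorname{dist}(x,W^\dagger)\big)_{x\in\mathcal P_\pm},\qquad C_0=\mathrm{Id}.$$

We choose $\rho=1/2$, the value for which linear problems have no barrier (Remark 3.3).

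**Theorem 5.1.** *Let $\rho=1/2$. Fix $n_{\rm px}$ and a spanning ensemble $(a^{(j)})$. For all sufficiently small $\delta>0$ and sufficiently large $\vartheta$, the potential $\Phi$ has the unique global minimiser $u^*=0$, and the flow started at $(\vartheta^{-1/2}a^{(j)})$ satisfies*

$$\mathcal E(T)\gtrsim(K(T)+1)^{-2}$$

*for every schedule and every $T\ge0$. Algorithm 1, with a suitable $p$, attains this order.*

**Proof.** In this proof $c,C$ depend only on $n_{\rm px}$ and $(a^{(j)})$. Let $\delta\le1/(2n_{\rm px})$ and $\|u\|\le1/4$. The components belonging to a pixel $x$ are

$$
\begin{aligned}
G_x(u)&=\|u-x\|,& y_x&=\|x\|&&(x_1<0),\\
G_x(u)&=|x_2|\mp u_2,& y_x&=\frac{|x_2|-\delta x_1}{\sqrt{1+\delta^2}}&&(x_1>0,\ x\in\mathcal P_\pm).
\end{aligned}
$$

For $x_1<0$, put $\nu_x(u)=\nabla G_x(u)=(u-x)/\|u-x\|$. Then

$$\langle\nu_x(u),u\rangle-G_x(u)+y_x=\langle\nu_x(u),x\rangle+\|x\|=\tfrac12\|x\|\,\|\nu_x(u)-\nu_x(0)\|^2 .$$

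Summing over the pixels gives

$$H_\pm(u)u-\nabla\Phi_\pm(u)=\pm\delta'v^\perp+\psi_\pm(u), \tag{5.1}$$

where

$$\delta'=\sum_{x\in\mathcal P_+,\,x_1>0}(|x_2|-y_x)\in(0,C\delta],$$

$$\psi_\pm(u)=\frac12\sum_{x\in\mathcal P_\pm,\,x_1<0}\|x\|\,\|\nu_x(u)-\nu_x(0)\|^2\,\nu_x(u).$$

In particular, $\nabla\Phi(0)=0$.

Each $\nu_x$ in the last sum satisfies $\langle v,\nu_x(u)\rangle\ge c$. The kernel of $D\nu_x(0)$ is $\mathbb Rx$, and each strip contains two linearly independent pixel centres with $x_1<0$. Hence, in a neighbourhood of zero independent of $\delta$,

$$\langle v,\psi_\pm(u)\rangle\ge c\|u\|^2,\qquad \|\psi_\pm(u)\|\le C\|u\|^2. \tag{5.2}$$

*Step 1: localisation.* Let $r\le1/12$ be small enough that (5.2) holds for $\|u\|\le r$. Take a smooth cutoff $\phi$ that equals one on the ball of radius $2$ and vanishes outside the ball of radius $3$. Replace each $G_x$ by its affine Taylor polynomial at zero plus $\phi(u/r)$ times the remainder. This changes nothing on $\|u\|\le2r$.

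The first and second derivatives of the modified maps are bounded independently of $r$. The second derivatives vanish unless $x_1<0$ and $\|u\|\le3r$, and there the corresponding residuals are at most $Cr$. The modified potentials therefore have bounded Hessians with $\nabla^2\Phi_\pm\succeq(1-Cr)\mathrm{Id}$. For small $r$, the modified problem satisfies Assumption 2.1 with $\gamma=2$ and has minimiser zero.

Consider the modified flow and put $w=Pm$. While $\|m\|\le r$, Remark 3.2 and (5.1) give

$$\dot w=\pm\delta'v^\perp+\psi_\pm(m)+\zeta(t),\qquad \|\zeta(t)\|\le C(\vartheta+t)^{-1/2}. \tag{5.3}$$

We also have $\|w(0)\|\le C\vartheta^{1/2}$ and $P\succeq c(\vartheta+t)\mathrm{Id}$. Integrating (5.3) up to the first exit from this ball yields

$$\|m(t)\|\le C\big(\vartheta^{-1/2}+\delta+r^2\big).$$

First fix $r$ small, and then take $\delta$ and $\vartheta^{-1}$ small, so that the right-hand side is below $r$. The mean then never exits.

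We may also assume $\|e^{(j)}\|\le C\vartheta^{-1/2}\le r$. All particles stay in $\|u\|\le2r$, so the original and modified flows coincide.

The original potential satisfies $\Phi(u)\ge\frac12\|u\|^2$ and $\Phi(0)\le C\delta^2$. For small $\delta$ its global minimisers therefore lie in $\|u\|\le r$, and zero is the only one. Theorem 4.4, applied to the modified problem, gives the upper bound.

*Step 2: the lower bound.* For large $T$, apply Lemma 4.2 to (5.3), with $n=2$, $\sigma_\pm=\pm v^\perp/\sqrt2$, $\omega=\sqrt2$ and $\delta'$ in place of $\delta$. As in (4.5),

$$\frac1T\int_{T/2}^T\|m\|\,dt\gtrsim\frac1{K(T)+1}.$$

By (5.2) and (5.3),

$$\langle v,w(T)\rangle\ge c\int_0^T\|m\|^2dt-O(\sqrt T).$$

Since $\|w(T)\|\lesssim T\|m(T)\|$, Jensen's inequality and Lemma 3.1(a) give

$$(K(T)+1)^{-2}\lesssim\|m(T)\|+T^{-1/2}\lesssim\mathcal E(T).$$

For bounded $T$, the claim follows directly from Lemma 3.1(a). $\square$

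## 6 Conclusions

For the strongly convex problems of Assumption 2.1 and spanning ensembles, we have determined how much subsampled EKI can gain from a better index process. With Lipschitz second derivatives, mirrored sweeps reach error $K^{-2}$, while Markov switching is limited to $K^{-1/2}$ in the worst case. Adaptive schedules, larger ensembles, a different inflation parameter and analytic forward maps all leave the worst-case exponent at two.

These results count data switches in the exact flow (3.1), and they do not count the forward solves of a time discretisation. They also leave room for methods that change the flow, such as control variates, or that combine runs with negative weights. For the wire model we have proved the barrier only at $\rho=1/2$ and with a local initialisation. Extending it to a full Cosserat rod model remains open.
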